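# A PROOF WITHOUT CHAINING OF THE KOZACHENKO–MLAVETS BOUND FOR THE MONTE CARLO METHOD IN $C(T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozachenko and Mlavets bounded the uniform error of the Monte Carlo method for an integrand that is continuous in a parameter ranging over a compact set and belongs to a space $\mathbf F_\psi(\Omega)$ with condition $\mathbf H$. We derive their entropy bound, with the same constants, from one estimate for the slope of a convex function.

*2020 Mathematics Subject Classification.* Primary 60G07; Secondary 65C05.

*Key words and phrases.* Spaces $\mathbf F_\psi(\Omega)$, entropy integral, convexity, Monte Carlo method.

## 1. Introduction

This paper gives a short, self-contained proof of the main result of Kozachenko and Mlavets [1, Theorem 4.1]. That theorem tells how many samples suffice to compute a parametric integral with a prescribed reliability and uniform accuracy. It is stated for the spaces $\mathbf F_\psi(\Omega)$, which go back to Ermakov and Ostrovskiĭ [3]. Related confidence regions were obtained by Ostrovsky and Sirota [4]. The difficult step is an entropy bound for the supremum of a process, which [1] imports from [2].

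Bounds of this type originate with Dudley [5] and Pisier [6]; see also Kozachenko [7]. They are traditionally proved by chaining. The shortest version known to us is the recursive one in Pollard [8, Section 3]. One takes nets at a geometric sequence of radii, compares each net with the preceding one, adds the estimates, passes to the limit along the nets, and bounds the resulting series by an integral.

We keep only the standard comparison of a finite set with a single net. We subtract a penalty $u\varkappa(|A|)$ from the norm of the maximum over a finite set $A$ and take the supremum over $A$. The result is a convex function of $u$, and one net bounds its slope at any given point. Integrating the slope gives exactly the integral in [1], including the factor $1/(p(1-p))$ and the upper limit $\gamma p$. The sequence of nets, the recursion, the series and its comparison with an integral are no longer needed.

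The idea of differentiating a penalized extremum and integrating back is borrowed from van Handel [9, Proposition 2.3]. He applies it to a $K$-functional on the index set and then discretizes the integral to construct a chaining. Pathak and Zhivotovskiy [10] recover Dudley's bound for the Gaussian width of a convex set from integral decompositions of that width. We have not found the argument of Section 3 in the literature.

Section 2 recalls the definitions, Section 3 proves the entropy bound, and Section 4 deduces the main theorem. Section 4 also treats the application to boxes with $\psi(u)=u^\alpha$ given in [1, Theorem 4.2]. We recover that result for $1/2\le\alpha\le1$. For $\alpha>1$ it is false as printed, and we give a corrected bound and a counterexample.

## 2. The spaces $\mathbf F_\psi(\Omega)$

**Definition 2.1** ([2]). Fix a positive, continuous, increasing function $\psi$ on $[1,\infty)$ that tends to infinity. The space $\mathbf F_\psi(\Omega)$ consists of the random variables $\eta$ with finite norm
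$$\|\eta\|_\psi=\sup_{u\ge1}\frac{(\mathsf E|\eta|^u)^{1/u}}{\psi(u)}.$$

This norm is monotone in $|\eta|$. If $0\le\eta_k\uparrow\eta$, then $\|\eta_k\|_\psi\uparrow\|\eta\|_\psi$, by monotone convergence and an interchange of two suprema.

**Definition 2.2** ([2]). A *majorant characteristic* of $\mathbf F_\psi(\Omega)$ is a positive nondecreasing sequence $\varkappa$ such that, for all $m\ge 1$ and all $\eta_1,\dots,\eta_m$ in the space,
$$\Big\|\max_{i\le m}|\eta_i|\Big\|_\psi\le\varkappa(m)\max_{i\le m}\|\eta_i\|_\psi .$$

**Definition 2.3** ([2]). *Condition* $\mathbf H$ with constant $C_\psi$ means that every finite family of independent centered elements $\eta_i$ of the space satisfies
$$\Big\|\sum_i\eta_i\Big\|_\psi^2\le C_\psi\sum_i\|\eta_i\|_\psi^2 .$$

The following lemma is used only for boxes and plays no part in the proof of the main theorem. Its characteristic is a variant of the one in [2], and its constant $C_\psi$ comes from [11]. We include the standard moment computations for completeness.

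**Lemma 2.1.** *Let $\psi(u)=u^\alpha$ with $\alpha\ge1/2$. Then $\varkappa(m)=(e/\alpha)^\alpha\max(\alpha,\ln m)^\alpha$ is a majorant characteristic, and condition $\mathbf H$ holds with $C_\psi=4\cdot9^\alpha$.*

*Proof.* Write $a_i=\|\eta_i\|_\psi$ and fix $u\ge1$. With $v=u\max(1,\alpha^{-1}\ln m)$ we have $v\ge u$ and $m^{1/v}\le e^\alpha$. The first claim follows from
$$\Big(\mathsf E\max_{i\le m}|\eta_i|^u\Big)^{1/u}\le\Big(\sum_{i\le m}\mathsf E|\eta_i|^v\Big)^{1/v}\le m^{1/v}v^\alpha\max_i a_i\le u^\alpha\varkappa(m)\max_i a_i .$$

For the second claim, put $c_0=1$ and $c_k=(2k)!/(k!\,k^k)=\prod_{j=1}^k(1+j/k)$. Since $\int_0^1\ln(1+x)\,dx=\ln(4/e)$, we have $(4/e)^k\le c_k\le2^k$. If nonnegative integers $k_i$ have sum $k\ge1$, then $c_k/\prod c_{k_i}\le(e/2)^k\le(3/2)^{2\alpha k}$. Hence, with $0^0=1$,
$$\frac{(2k)!}{\prod(2k_i)!}\prod(2k_i)^{2\alpha k_i}
=\frac{k!}{\prod k_i!}\,\frac{c_k}{\prod c_{k_i}}\,(2k)^{2\alpha k}\prod\Big(\frac{k_i}{k}\Big)^{(2\alpha-1)k_i}
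\le\frac{k!}{\prod k_i!}\,(3k)^{2\alpha k}.$$
Let the $\eta_i$ be independent and centered, and let $(\eta_i')$ be an independent copy of the family. The differences $\eta_i-\eta_i'$ have zero odd moments, and their moments of order $2j$ are at most $(2a_i)^{2j}(2j)^{2\alpha j}$. Jensen's inequality and the multinomial formula give
$$\mathsf E\Big(\sum\eta_i\Big)^{2k}\le\mathsf E\Big(\sum(\eta_i-\eta_i')\Big)^{2k}\le(3k)^{2\alpha k}\Big(4\sum a_i^2\Big)^k .$$
Take $k=\lceil u/2\rceil$, so that $k\le u\le2k$. Then $(\mathsf E|\sum\eta_i|^u)^{1/u}\le2(3u)^\alpha(\sum a_i^2)^{1/2}$. □

## 3. The supremum of a stochastic process on a compact set

Let $(T,\rho)$ be a nonempty compact metric space. A set $V\subset T$ is an *$h$-net* if every point of $T$ is at distance at most $h$ from some point of $V$. The least size of an $h$-net is the *metric massiveness* $N(h)$. By a *modulus* we mean a continuous, strictly increasing function $\sigma$ with $\sigma(0)=0$. Its inverse is denoted by $\sigma^{(-1)}$.

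**Theorem 3.1.** *Let $\varkappa$ be a majorant characteristic of $\mathbf F_\psi(\Omega)$ and let $\sigma$ be a modulus. Let $X$ be a separable process on $T$ with $X(t)\in\mathbf F_\psi(\Omega)$ and*
$$\|X(t)-X(s)\|_\psi\le\sigma(\rho(t,s)),\qquad t,s\in T.$$
*Put $\gamma=\sigma(\operatorname{diam}T)$ and $g(u)=\varkappa(N(\sigma^{(-1)}(u)))$. Then, for every $0<p<1$,*
$$\Big\|\sup_{t\in T}|X(t)|\Big\|_\psi\le\inf_{t\in T}\|X(t)\|_\psi+\frac1{p(1-p)}\int_0^{\gamma p}g(u)\,du. \tag{1}$$

*Proof.* We may assume that $T$ has more than one point. Letting $A$ range over the nonempty finite subsets of $T$, put
$$M(A)=\Big\|\max_{t\in A}|X(t)|\Big\|_\psi,\qquad L(u)=\sup_A\big\{M(A)-u\varkappa(|A|)\big\},\quad u>0 .$$
As a supremum of decreasing affine functions, $L$ is convex and nonincreasing. By separability and monotone convergence,
$$L(0+)=\sup_AM(A)=\Big\|\sup_{t\in T}|X(t)|\Big\|_\psi .$$

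Let $0<v\le\gamma$, let $V$ be a finite $\sigma^{(-1)}(v)$-net, and let $t'$ be a point of $V$ nearest to $t$. For every $A$,
$$M(A)\le M(V)+\Big\|\max_{t\in A}|X(t)-X(t')|\Big\|_\psi\le M(V)+v\varkappa(|A|).$$
In other words, $L(v)\le M(V)$. In particular $L$ is finite. For $v=\gamma$ any single point is a net, so $L(\gamma)\le\inf_t\|X(t)\|_\psi$.

Given $0<u\le\gamma$, take $v=pu$ and a net $V$ of least size. Then $\varkappa(|V|)=g(pu)$, and
$$L(pu)\le M(V)\le L(u)+u\,g(pu), \tag{2}$$
where the second inequality is the definition of $L(u)$ with $A=V$. By convexity, the left derivative of $L$ satisfies
$$-L'(u)\le\frac{L(pu)-L(u)}{u-pu}\le\frac{g(pu)}{1-p}. \tag{3}$$
A finite convex function on $(0,\infty)$ is locally absolutely continuous, so
$$L(0+)\le L(\gamma)+\frac1{1-p}\int_0^\gamma g(pu)\,du .$$
Substituting $v=pu$ gives (1). □

*Remark 3.1.* The function $L$ does not depend on $p$, so one may optimize (3) separately at each $u$. The last term of (1) can therefore be replaced by
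$$\int_0^\gamma\inf_{0<p<1}\frac{g(pu)}{1-p}\,du .$$
The integrand is monotone, hence measurable.

## 4. Reliability and accuracy of the Monte Carlo method in $C(T)$

We work in the setting of [1, Section 4]. Let $w$ be a probability density on a $\sigma$-finite measure space $(\mathcal S,\mathcal A,\mu)$. Let $f(x,t)$ be measurable in $x\in\mathcal S$ and continuous in $t\in T$. Under the probability measure $w\,d\mu$, the functions $\xi(t)=f(\cdot,t)$ form a process with continuous paths. The integral to be computed and its estimator are
$$I(t)=\int_{\mathcal S}f(x,t)w(x)\,d\mu(x)=\mathsf E\,\xi(t),\qquad Z_n(t)=\frac1n\sum_{i=1}^n\xi_i(t),$$
where $\xi_i(t)=f(x_i,t)$ and the $x_i$ are independent samples from $w\,d\mu$.

**Definition 4.1** ([1]). For $\varepsilon>0$ and $0<\delta<1$, the estimator $Z_n$ has *reliability* $1-\delta$ and *accuracy* $\varepsilon$ in $C(T)$ if
$$\mathsf P\Big\{\sup_{t\in T}|Z_n(t)-I(t)|>\varepsilon\Big\}\le\delta .$$

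**Theorem 4.1** ([1, Theorem 4.1]). *Let $\mathbf F_\psi(\Omega)$ have majorant characteristic $\varkappa$ and satisfy condition $\mathbf H$ with constant $C_\psi$. Suppose that $\xi(t)\in\mathbf F_\psi(\Omega)$ and $\|\xi(t)-\xi(s)\|_\psi\le\sigma(\rho(t,s))$ for all $t,s\in T$, where $\sigma$ is a modulus and $\varkappa(N(\sigma^{(-1)}(u)))$ is integrable near zero. Put $\sigma_1=2\sqrt{C_\psi}\,\sigma$, $\gamma=\sigma_1(\operatorname{diam}T)$, and*
$$B(p)=2\sqrt{C_\psi}\inf_{t\in T}\|\xi(t)\|_\psi+\frac1{p(1-p)}\int_0^{\gamma p}\varkappa\big(N(\sigma_1^{(-1)}(u))\big)\,du .$$
*Then, for all $n\ge1$ and $0<p<1$,*
$$\Big\|\sup_{t\in T}|Z_n(t)-I(t)|\Big\|_\psi\le\frac{B(p)}{\sqrt n}. \tag{4}$$
*Moreover, $Z_n$ has reliability $1-\delta$ and accuracy $\varepsilon$ in $C(T)$ whenever, for at least one $p\in(0,1)$,*
$$\inf_{u\ge1}\Big(\frac{B(p)\psi(u)}{\varepsilon\sqrt n}\Big)^u\le\delta. \tag{5}$$

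*Proof.* Every $\eta\in\mathbf F_\psi(\Omega)$ satisfies $\|\mathsf E\eta\|_\psi=|\mathsf E\eta|/\psi(1)\le\|\eta\|_\psi$. For independent copies $\eta_i$ of $\eta$, condition $\mathbf H$ therefore gives
$$\Big\|\frac1{\sqrt n}\sum_{i=1}^n(\eta_i-\mathsf E\eta)\Big\|_\psi\le2\sqrt{C_\psi}\,\|\eta\|_\psi .$$
Put $X=\sqrt n\,(Z_n-I)$. Taking $\eta=\xi(t)$ and $\eta=\xi(t)-\xi(s)$, we obtain
$$\|X(t)\|_\psi\le2\sqrt{C_\psi}\,\|\xi(t)\|_\psi,\qquad\|X(t)-X(s)\|_\psi\le\sigma_1(\rho(t,s)).$$
Since $|I(t)-I(s)|\le\psi(1)\sigma(\rho(t,s))$, the process $X$ has continuous paths and is separable. Theorem 3.1 with the modulus $\sigma_1$ yields (4). By Markov's inequality, for every $u\ge1$,
$$\mathsf P\Big\{\sup_t|Z_n(t)-I(t)|>\varepsilon\Big\}\le\frac{\mathsf E\sup_t|X(t)|^u}{(\varepsilon\sqrt n)^u}\le\Big(\frac{B(p)\psi(u)}{\varepsilon\sqrt n}\Big)^u .\qquad\square$$

Continuity of $f$ was used only to make $Z_n-I$ separable. The proof thus gives both bounds of [1, Theorem 3.1] whenever the centered average is separable.

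We now specialize to boxes, keeping the setting of this section.

**Theorem 4.2.** *Let $T\subset\mathbb R^d$ be a closed box with longest side $R>0$, and let $\rho(t,s)=\max_j|t_j-s_j|$. Let $\psi(u)=u^\alpha$ with $\alpha\ge1/2$. Suppose that $\xi(t)\in\mathbf F_\psi(\Omega)$ and $\|\xi(t)-\xi(s)\|_\psi\le C\rho(t,s)^\beta$ for all $t,s\in T$, where $C>0$ and $0<\beta\le1$. Put $D=\max(\alpha,d/\beta)$ and*
$$B_*=4\cdot3^\alpha\Big[\inf_{t\in T}\|\xi(t)\|_\psi+\frac92\,\Gamma(\alpha+1)\Big(\frac{eD}{\alpha}\Big)^\alpha CR^\beta\Big].$$
*Then $Z_n$ has reliability $1-\delta$ and accuracy $\varepsilon$ in $C(T)$ if*
$$n\ge\Big(\frac{e^\alpha B_*}{\varepsilon}\Big)^2\max\Big(1,\frac{\ln(1/\delta)}{\alpha}\Big)^{2\alpha}. \tag{6}$$

*Proof.* Take $\varkappa$ and $C_\psi$ from Lemma 2.1, so that $\gamma=4\cdot3^\alpha CR^\beta$. For $0<x\le1/3$,
$$N\big(\sigma_1^{(-1)}(\gamma x)\big)=N(Rx^{1/\beta})\le\big(1+\tfrac12x^{-1/\beta}\big)^d\le x^{-d/\beta}.$$
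Since $\ln(1/x)>1$, the value of $\varkappa$ at this covering number is at most $(eD/\alpha)^\alpha\ln^\alpha(1/x)$. The identity $\int_0^1\ln^\alpha(1/x)\,dx=\Gamma(\alpha+1)$ now gives $B(1/3)\le B_*$. For $u=\max(1,\alpha^{-1}\ln(1/\delta))$, condition (6) implies
$$\Big(\frac{B_*u^\alpha}{\varepsilon\sqrt n}\Big)^u\le e^{-\alpha u}\le\delta .$$
Thus (5) holds with $p=1/3$. □

In [1, Theorem 4.2], condition (6) is stated for all $\alpha\ge1/2$ with $B_*$ replaced by
$$\widetilde B=4\cdot3^\alpha\Big[\inf_{t\in T}\|\xi(t)\|_\psi+3^{3/2}\,2^{1-\beta/2}\Big(\frac e\alpha\Big)^\alpha\frac d\beta\,CR^\beta\Big].$$
If $\alpha\le1$, then $D^\alpha\le d/\beta$ and $\Gamma(\alpha+1)\le1$. Since $9/2<3^{3/2}$, we have $B_*\le\widetilde B$, so Theorem 4.2 contains that statement. For $\alpha>1$ the statement fails, as the next example shows. The cause is that the exponent $\alpha$ of the logarithm is lost in [1, formula (7)]. This does not affect [1, Theorem 4.1].

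**Example 4.1.** Fix $\alpha>1$, let $T=[0,1]^d$, and let $\tau$ be a uniformly distributed vertex of $T$. Put
$$\xi(t)=a\,\big(1-2\rho(t,\tau)\big)_+,\qquad a=\Big(\frac{ed\ln2}{\alpha}\Big)^\alpha .$$
For each vertex $z$,
$$\|a\mathbf 1_{\{\tau=z\}}\|_\psi\le a\sup_{u>0}2^{-d/u}u^{-\alpha}=1 .$$
The functions $(1-2\rho(\cdot,z))_+$ are $2$-Lipschitz, and at most one of them is nonzero at any point. Hence $\|\xi(t)-\xi(s)\|_\psi\le4\rho(t,s)$ and $0\le I\le2^{-d}a$. Also $\xi$ vanishes at the center of the cube. With $C=4$ and $\beta=R=1$ we get $\widetilde B=K_\alpha d$, where $K_\alpha$ depends only on $\alpha$.

Take $\delta=e^{-\alpha}$ and $\varepsilon=e^\alpha\widetilde B$. Condition (6) with $\widetilde B$ in place of $B_*$ then allows $n=1$. However, every outcome satisfies
$$\sup_t|Z_1(t)-I(t)|\ge a(1-2^{-d})\ge a/2 .$$
Since $a$ grows like $d^\alpha$, this exceeds $\varepsilon$ for large $d$. The probability in Definition 4.1 is then $1>\delta$.

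## 5. Concluding remarks

The main theorem of [1] follows from the two-sided estimate (2), convexity, condition $\mathbf H$, and Markov's inequality. Iterating (2) along $u=\gamma,\gamma p,\gamma p^2,\dots$ would reproduce the usual chaining series, and convexity is what makes this iteration unnecessary. The parameter $p$ now only specifies the chord used to estimate a slope, which explains both the constants in $B(p)$ and the freedom in Remark 3.1.
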